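# A short proof of selection consistency for graph-based sparse linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based sparse linear discriminant analysis (GSLDA), due to Liu, Yu and Liu, estimates a discriminant vector by least squares with a penalty built from a feature graph. Its main guarantee is selection consistency with a sup-norm error bound. In this paper, we give a short proof of that guarantee which never inverts a sample covariance matrix and never uses the groupwise optimality conditions of the penalty. One Gaussian tail bound excludes the inactive features, and one self-bounding inequality controls the active ones. No condition on the model is added. The published statement omits necessary factors from the range of the tuning parameter and a bias term from the error bound. We supply them and show that they cannot be improved in general.

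**Keywords:** Discriminant analysis; Irrepresentability; Latent group Lasso; Variable selection

**AMS subject classifications:** 62H30, 62J07

## 1. Introduction

Linear discriminant analysis (LDA) is a standard tool for classification, but it requires regularization when the features outnumber the observations. Mai et al. [6] added an $\ell_1$ penalty to its least squares formulation. To exploit a graph on the features, Liu, Yu and Liu [5] used instead the node-wise penalty of [12], which is a latent group Lasso norm [8]. They called the method GSLDA. Their main theorem [5, Theorem 1] concerns recovery of the discriminative features and the sup-norm error of their coefficients.

Existing proofs of selection consistency for sparse LDA are of two kinds, perturbation arguments and distributional arguments. A perturbation argument solves for the estimator restricted to the active set, and then compares each sample matrix in the solution with its population version [2,6]. The proof in [5], the only one we know for GSLDA, is of this kind. It passes to latent variables and their groupwise Karush–Kuhn–Tucker (KKT) conditions. It then needs perturbation bounds for both an inverse sample covariance matrix and a sample irrepresentability matrix.

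A distributional argument uses the Gaussian regression of the inactive features on the active ones. Wainwright [11] did this for the Lasso, and Neykov et al. [7] for single index models. Kolar and Liu [4] and Gaynanova and Kolar [3] obtained optimal sample size scalings for LDA with $\ell_1$ and row-wise group penalties. These proofs also solve for the restricted estimator. In [3], which is closest to our treatment of the inactive features, this leaves four random terms involving inverse Wishart matrices.

In this paper, we show that the restricted estimator need not be solved for. Its residual is independent of the noise in the inactive features, and it is no longer than the response vector, whose length is determined by the class sizes. False selections are therefore excluded without any information on the estimation error. The error itself is then bounded using only population matrices and scalar Bernstein inequalities.

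Several ingredients are borrowed. The use of a restricted estimator as a witness, and the Gaussian regression, are from [11]. Multiplying the optimality condition by a population precision matrix follows van de Geer [9, Section 2.5]. Sub-Gaussian bounds for the score of least squares LDA appear in [1]. Our contribution is the shorter proof assembled from them, together with sharp constants.

Section 2 describes the estimator and its structure. Section 3 states the theorem and relates it to the published wording, and Section 4 contains some discussion. The theorem is proved in Appendix A and its sharpness in Appendix B.

## 2. Methodology

In this section, we recall GSLDA and record the properties of the penalty and the model that we use.

### 2.1. Formulation of GSLDA

Let $(x_1,g_1),\dots,(x_n,g_n)$ be independent copies of $(X,G)$. Here $\Pr(G=k)=\pi_k\in(0,1)$ is fixed and $X\mid(G=k)\sim\mathcal N(\mu^{(k)},\Sigma)$ for $k\in\{1,2\}$, with $\Sigma\in\mathbb R^{p\times p}$ positive definite. Put $\delta=\mu^{(1)}-\mu^{(2)}$, $q=\pi_1\pi_2$ and $J=\mathbf 1(G=1)$. Then
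$$X=\mu^{(2)}+J\delta+Z,\qquad \tilde\Sigma=\operatorname{var}(X)=\Sigma+q\delta\delta^\top,\tag{1}$$
where $Z\sim\mathcal N(0,\Sigma)$ is independent of $J$.

The Bayes direction is $\beta^*=\Sigma^{-1}\delta$. Denote its support by $A$, with $s=|A|$ and $1\le s<p$. GSLDA targets $\beta^\dagger=\tilde\Sigma^{-1}\delta$. With $\Delta=\delta^\top\beta^*$, we have $\tilde\Sigma\beta^*=(1+q\Delta)\delta$. Hence $\beta^\dagger=\beta^*/(1+q\Delta)$ also has support $A$, and
$$\tilde\Sigma_{AA}\beta^\dagger_A=\delta_A,\qquad \beta_A^{\dagger\top}\tilde\Sigma_{AA}\beta_A^\dagger=\Delta/(1+q\Delta)\le 1/q.\tag{2}$$

Let $n_k$ be the class sizes and $\hat q=n_1n_2/n^2$. Set $y_i=n/n_1$ if $g_i=1$ and $y_i=-n/n_2$ otherwise. Write $\mathbf X$ for the column-centered data matrix and $\tilde S=\mathbf X^\top\mathbf X/n$. Then $\hat\delta=\mathbf X^\top y/n$ is the difference of the class averages, $\sum_i y_i=0$, and $\|y\|_2^2/n=1/\hat q$.

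Let $\mathcal N^{(j)}$ consist of node $j$ and its neighbors in a given graph. For nonrandom weights $\tau_j>0$ and $\lambda>0$, the GSLDA estimator $\hat\beta$ minimizes
$$F(\beta)=\frac1n\|y-\mathbf X\beta\|_2^2+\lambda P(\beta),$$
where
$$P(\beta)=\min\Big\{\sum_{j=1}^p\tau_j\|v^{(j)}\|_2:\ \sum_{j=1}^p v^{(j)}=\beta,\ \operatorname{supp}(v^{(j)})\subseteq\mathcal N^{(j)}\Big\}.$$
Adding and scaling decompositions shows that $P$ is a norm.

### 2.2. Structure of the penalty and of the inactive features

Following [5], define
$$\tau^*=\max_{j\in A}\min\{\tau_\ell:j\in\mathcal N^{(\ell)}\},\qquad \tau_*=\min_{j\in A^c}\tau_j|\mathcal N^{(j)}|^{-1/2}.$$
Suppose that each neighborhood lies in $A$ or in $A^c$. With $e_j$ the $j$th coordinate vector, we have
$$P(e_j)\le\tau^*\quad(j\in A),\qquad P(\beta)\ge P(\beta_A,0)+\tau_*\|\beta_{A^c}\|_1.\tag{3}$$
For the first inequality, assign $e_j$ to the cheapest neighborhood containing $j$. For the second, take an optimal decomposition of $\beta$. The terms with $j\in A$ sum to $(\beta_A,0)$. The others sum to $(0,\beta_{A^c})$ and satisfy $\tau_j\|v^{(j)}\|_2\ge\tau_*\|v^{(j)}\|_1$ by the Cauchy–Schwarz inequality. The graph plays no further role in the proof.

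Although $X$ is a mixture, its inactive part follows an ordinary Gaussian regression on its active part. Define
$$\nu^2=\max_{j\in A^c}\big(\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}\big)\le\max_j\Sigma_{jj}.$$

**Proposition 1.** *Up to an additive constant, $X_{A^c}=BX_A+W$, where $B=\tilde\Sigma_{A^cA}\tilde\Sigma_{AA}^{-1}$. The vector $W$ is centered Gaussian and independent of $(X_A,G)$, with $\max_j\operatorname{var}(W_j)=\nu^2$.*

## 3. Theoretical properties

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. We write
$$r=\sqrt{\ln p/n},\qquad \kappa=\|\tilde\Sigma_{A^cA}\tilde\Sigma_{AA}^{-1}\|_\infty,\qquad b=\min_{j\in A}|\beta_j^\dagger|.$$

### 3.1. Selection consistency

The assumptions are those of [5].

- **(A1)** $p=O\{\exp(n^\gamma)\}$ and $s=o(n^\alpha)$, where $0<\gamma<1$ and $0<\alpha<(1-\gamma)/2$.
- **(A2)** Each $\mathcal N^{(j)}$ is contained in $A$ or in $A^c$.
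- **(A3)** $\|\tilde\Sigma_{AA}^{-1}\|_\infty\le\varphi$ for a constant $\varphi$.
- **(A4)** $\eta=\tau_*/\tau^*-\kappa>0$.
- **(A5)** $b/r\to\infty$.

We use (A1) only through its consequence $sr\to0$.

**Theorem 1** (Selection consistency). *Assume (A1)–(A5). Fix $K>\sqrt{8/q}$ and $0<c<2$, and let*
$$K(\nu/\eta)\,r\le\lambda\tau^*\le cb/\varphi.\tag{4}$$
*There are constants $C_0=C_0(q)$ and $C_1=C_1(K,q)>0$ such that the following holds for large $n$ with probability at least $1-O(p^{-C_1})$. The GSLDA estimator is unique, its support is $A$, its signs are those of $\beta^\dagger$, and*
$$\|\hat\beta_A-\beta_A^\dagger\|_\infty\le\frac{\varphi\lambda\tau^*/2+2C_0\sqrt\varphi\,r}{1-C_0sr}.\tag{5}$$
*In particular, the error is $O(\sqrt{\ln p/n})$ whenever $\lambda\tau^*=O(\sqrt{\ln p/n})$.*

Let $\check\beta$ minimize $F$ among vectors supported in $A$. It is almost surely unique when $s<n$, because $\mathbf X_A$ then has full column rank. Its residual and score are
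$$u=y-\mathbf X\check\beta,\qquad z=\mathbf X^\top u/n.$$
The proof uses two lemmas. The first deals with the inactive features and requires none of (A1), (A3) and (A5).

**Lemma 1.** *Assume (A2), (A4) and $s<n$, and condition on labels with $\hat q>0$. Then $\|z_A\|_\infty\le\lambda\tau^*/2$. Moreover, $\check\beta$ is the unique minimizer of $F$ on $\mathbb R^p$ with conditional probability at least*
$$1-2p\exp\{-n\hat q(\lambda\tau^*\eta)^2/(8\nu^2)\}.$$

The second is Bernstein's inequality for three scalar sample covariances.

**Lemma 2.** *Assume (A1). There is $C_0=C_0(q)$ such that the following holds for large $n$, with $\epsilon=C_0r$. If $a,v\in\mathbb R^s$ are nonrandom, $a^\top\tilde\Sigma_{AA}a\le1$ and $v^\top\tilde\Sigma_{AA}v\le1/q$, then with probability at least $1-18p^{-3}$,*
$$|\hat q/q-1|\le\epsilon,\qquad |a^\top(\hat\delta-\delta)_A|\le\epsilon,\qquad |a^\top(\tilde S-\tilde\Sigma)_{AA}v|\le\epsilon.$$

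### 3.2. Relation to the published statement

In [5], the range of the tuning parameter is written as $r\le\lambda\tau^*\le O(b)$ and the error as $O(r)$. If the variances are bounded and (A4) holds with a fixed margin, then $\nu/\eta$ is bounded. In that case (4) is the published range with its constants made explicit, and (A5) ensures that it is nonempty.

Taken literally, the published wording is false. The next example shows that each difference between it and Theorem 1 is needed.

**Example 1.** Take $p=n$, the empty graph and $\tau_j=1$. Let $d=n^{-1/4}$ and
$$X_1=dJ+N_1,\qquad X_j=\kappa X_1+\nu N_j\quad(j\ge2).$$
Here the $N_j$ are standard normal and independent of each other and of $J$. The parameters $\kappa\in[0,1)$ and $\nu>0$ may depend on $n$, and they agree with the earlier notation. Since $\delta=d\Sigma e_1$, we have $A=\{1\}$, $\tau^*=\tau_*=1$, $\eta=1-\kappa$ and $b=d/(1+qd^2)$. Conditions (A1)–(A5) hold with $\varphi=1$.

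**Proposition 2** (Sharpness). *In Example 1:*

*(i) If $\lambda\le K(\nu/\eta)r$ for a fixed $K<\sqrt{8/q}$, the probability of recovering $A$ tends to zero.*

*(ii) If $\lambda\ge cb$ for a fixed $c>2$, the same is true.*

*(iii) If $\kappa=0$, $\nu=1$ and $r\ll\lambda\le b$, then $|\hat\beta_1-\beta_1^\dagger|=\{1/2+o_P(1)\}\lambda$, which is not $O_P(r)$.*

Thus neither endpoint constant in (4), nor the bias term in (5), can be improved under (A1)–(A5).

## 4. Discussion

The proof dispenses with four components of the argument in [5]: the latent KKT system, the perturbation of $\tilde S_{AA}^{-1}$, the perturbation of $\tilde S_{A^cA}\tilde S_{AA}^{-1}$, and the concentration of $\tilde S_{A^cA}$. It applies to any norm satisfying (3), and it needs no upper bound on $\|\delta\|_\infty$, $\|\beta^\dagger\|_1$ or the variances of the active features.

Removing these components also closes a gap. The failure probability in [5, Appendix C.2] contains the term $2ps\exp(-a_1n\epsilon^2/s^2)$, with $a_1$ a constant. At the value $\epsilon=r$ chosen there, this equals $2sp^{1-a_1/s^2}$, which does not vanish when $s\to\infty$. Our argument covers all the sparsity levels allowed by (A1).

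We have not pursued the weaker scaling $n\gtrsim s\ln p$ obtained for other penalties in [3,4]. The $\ell_2$ and misclassification bounds of [5] rest on a different assumption and are not treated here.

## Appendix A. Proofs for selection consistency

### A.1. Proof of Proposition 1

Put $B=\Sigma_{A^cA}\Sigma_{AA}^{-1}$ and $W=Z_{A^c}-BZ_A$. By Gaussian regression, $W$ is centered Gaussian, independent of $(Z_A,J)$, and has the stated variances. Since $\delta=\Sigma_{\cdot A}\beta^*_A$, we have $\delta_{A^c}=B\delta_A$. By (1), $X_{A^c}-BX_A$ is therefore $W$ plus a constant. Taking covariances with $X_A$ gives $\tilde\Sigma_{A^cA}=B\tilde\Sigma_{AA}$. □

### A.2. Proof of Lemma 1

The first-order condition for $\check\beta$ is
$$2z^\top(\beta-\check\beta)\le\lambda\{P(\beta)-P(\check\beta)\}\quad\text{whenever }\operatorname{supp}(\beta)\subseteq A.\tag{A.1}$$
Taking $\beta=\check\beta\pm e_j$ with $j\in A$ gives $2|z_j|\le\lambda P(e_j)\le\lambda\tau^*$, which is the first claim.

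For any $\beta\in\mathbb R^p$, convexity of the squared loss, followed by (3) and by (A.1) at $(\beta_A,0)$, gives
$$F(\beta)-F(\check\beta)\ge-2z^\top(\beta-\check\beta)+\lambda\{P(\beta)-P(\check\beta)\}\ge(\lambda\tau_*-2\|z_{A^c}\|_\infty)\|\beta_{A^c}\|_1.$$
If $2\|z_{A^c}\|_\infty<\lambda\tau_*$, every minimizer is thus supported in $A$, and so equals $\check\beta$.

Let $w_i$ be the value of $W$ for observation $i$. Since $\sum_iu_i=0$, Proposition 1 yields
$$z_{A^c}=Bz_A+\zeta,\qquad \zeta=\frac1n\sum_{i=1}^nu_iw_i.\tag{A.2}$$
As $2\|Bz_A\|_\infty\le\kappa\lambda\tau^*$, it suffices that $\|\zeta\|_\infty<\lambda\tau^*\eta/2$.

The residual $u$ depends only on the labels and the active features. Given these, each $\zeta_j$ is centered Gaussian with variance at most
$$\frac{\nu^2\|u\|_2^2}{n^2}\le\frac{\nu^2F(\check\beta)}{n}\le\frac{\nu^2F(0)}{n}=\frac{\nu^2}{n\hat q}.$$
Hence $\Pr(|\zeta_j|\ge t)\le2\exp\{-n\hat qt^2/(2\nu^2)\}$ conditionally. Take $t=\lambda\tau^*\eta/2$ and sum over $j\in A^c$. □

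### A.3. Proof of Lemma 2

We use Bernstein's inequality in the following form [10, Lemma 2.7.7 and Corollary 2.8.3]. Let $U,V$ have sub-Gaussian norms at most $H$, and let $0<t\le n$. With probability at least $1-2e^{-t}$, the average of $n$ independent copies of $UV$ is within $CH^2\sqrt{t/n}$ of its mean, where $C$ is an absolute constant.

Consider the three pairs
$$(J,J),\qquad(a^\top Z_A,J),\qquad(a^\top X_A,v^\top X_A).$$
By (1), each of these variables, once centered, is a multiple of $J-\pi_1$ plus an independent Gaussian variable, with total variance at most $1/q$. Its sub-Gaussian norm is therefore bounded in terms of $q$.

For each centered pair $(U,V)$, apply the inequality to $UV$, $U\cdot1$ and $V\cdot1$ with $t=3\ln p$. With probability at least $1-18p^{-3}$, all three sample covariances are then within $C(q)r$ of their population values. These three deviations are
$$\hat q-q,\qquad\hat q\,a^\top(\hat\delta-\delta)_A,\qquad a^\top(\tilde S-\tilde\Sigma)_{AA}v.$$
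The first gives $\hat q\ge q/2$ for large $n$, so we may take $C_0=2C(q)/q$. □

### A.4. Proof of Theorem 1

Let $R=\tilde\Sigma_{AA}^{-1/2}$. Apply Lemma 2 with $a$ ranging over the columns of $R$ and $R^2/\sqrt\varphi$, and with $v$ ranging over $\beta_A^\dagger$ and the columns of $R$. These vectors are admissible by (A3) and (2), and they form $2s(s+1)\le2p^2$ pairs. By Lemma 1 and the lower bound in (4), all these inequalities hold and $\hat\beta=\check\beta$ is the unique minimizer, except with probability at most
$$36/p+2p^{\,1-K^2q(1-\epsilon)/8}=O(p^{-C_1}).$$
Here $C_1>0$ exists because $K^2q>8$ and $\epsilon\to0$. The rest of the proof is deterministic.

Put $h=\check\beta_A-\beta_A^\dagger$, $\theta=R^{-1}h$ and $L=\lambda\tau^*/2$. By (2),
$$\xi:=z_A+\tilde\Sigma_{AA}h=(\hat\delta-\delta)_A-(\tilde S-\tilde\Sigma)_{AA}(\beta_A^\dagger+R\theta).$$
Our choice of $a$ and $v$ therefore gives
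$$\|R\xi\|_\infty\le\epsilon(2+\|\theta\|_1),\qquad\|R^2\xi\|_\infty\le\sqrt\varphi\,\epsilon(2+\|\theta\|_1).$$
From $\|z_A\|_\infty\le L$ and (A3), we also have
$$\|Rz_A\|_1\le(s\,z_A^\top R^2z_A)^{1/2}\le s\sqrt\varphi\,L,\qquad\|R^2z_A\|_\infty\le\varphi L.$$
Set $M=\sqrt\varphi\,L+\epsilon(2+\|\theta\|_1)$. Since $\theta=R(\xi-z_A)$ and $h=R^2(\xi-z_A)$, the last two displays yield
$$\|\theta\|_1\le sM,\qquad\|h\|_\infty\le\sqrt\varphi\,M.$$
The first inequality implies $M\le\sqrt\varphi\,L+2\epsilon+s\epsilon M$. As $s\epsilon\to0$, we can solve for $M$, and the second inequality becomes (5).

Finally, (5), the upper bound in (4) and (A5) give $\|h\|_\infty\le\{c/2+o(1)\}b<b$. Every active coefficient is thus nonzero and has the correct sign. □

## Appendix B. Proof of Proposition 2

In Example 1,
$$\check\beta_1=\operatorname{sign}(\hat\delta_1)(|\hat\delta_1|-\lambda/2)_+/\tilde S_{11},\qquad\hat\delta_1=b+O_P(n^{-1/2}),\qquad\tilde S_{11}=1+O_P(n^{-1/2}).$$
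Any minimizer of $F$ with support $A$ must equal $\check\beta$.

In case (ii), $\check\beta_1=0$ with probability tending to one, which proves the claim. In case (iii), Theorem 1 gives $\hat\beta=\check\beta$ with probability tending to one, and the display gives $b-\check\beta_1=\lambda/2+O_P(n^{-1/2})$.

In case (i), recovery of $A$ requires $|z_1|=\lambda/2$ and $|z_j|\le\lambda/2$ for all $j\ge2$. By (A.2), $z_j=\kappa z_1+\zeta_j$, so recovery requires
$$\max_{j\ge2}\ \operatorname{sign}(z_1)\zeta_j\le\eta\lambda/2\le K\nu r/2.\tag{B.1}$$
Given the labels and the first feature, the $\zeta_j$ are independent $\mathcal N(0,\nu^2\|u\|_2^2/n^2)$ variables. Since $\check\beta_1\to0$ in probability, $\|u\|_2^2/n\to1/q$ in probability. The maximum of $p-1$ independent standard normal variables is $\{1+o_P(1)\}\sqrt{2\ln p}$. The left side of (B.1) is therefore $\{1+o_P(1)\}\nu r\sqrt{2/q}$. Because $K/2<\sqrt{2/q}$, the probability of (B.1) tends to zero. □
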